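# Limits of Approximation for Second-Order Experiment-Constrained D-Optimal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pillai, Ponte, Fampa, Lee, Singh and Xie compute D-optimal designs over implicitly described sets of experiments by repeatedly solving a pricing problem. They ask what can be guaranteed for second-order models. We prove three lower bounds for such models with $d$ two-level factors. For the full model without side constraints, pricing is NP-hard to approximate within any polylogarithmic factor, even when the pricing matrix comes from an actual design. For partial models with one cardinality constraint, the design problem itself is hard: under the Exponential Time Hypothesis, no polynomial-time algorithm guarantees D-efficiency $d^{-1/(\ln\ln d)^c}$, for some constant $c$. For partial models whose factors form groups of at most $q$ mutually exclusive options, efficiency of order $(\ln q)/q$ is attainable in randomized polynomial time, and improving this order is NP-hard under the Unique Games Conjecture.

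## 1. Introduction.

A D-optimal design is a choice of $k$ experiments that maximizes the determinant of the information matrix. When there are many factors, the allowable experiments are too numerous to list and are described by constraints. We study how well a design can then be computed if the model includes interactions.

All factors in this paper have two levels. We identify an experiment $x\in\{0,1\}^d$ with the set of factors that it switches on, and we write $x^F=\prod_{i\in F}x_i$. A graph $([d],E)$ defines a *second-order model*, with monomials $x^F$ for $F$ in
$$\mathcal M=\{\emptyset\}\cup\{\{i\}:i\in[d]\}\cup E .$$
The model is *full* if the graph is complete, and *partial* otherwise. It has $p=1+d+|E|$ parameters, and the design point of $x$ is $\mathbf p(x)=(x^F)_{F\in\mathcal M}$.

Given $\mathcal Y=\{x\in\{0,1\}^d:Ax\le b\}$ and a budget $k\ge p$, the experiment-constrained D-optimal design problem of Pillai et al. [22] is
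$$\phi=\max\Big\{\ln\det S:\ S=\sum_{x\in\mathcal Y}\lambda(x)\mathbf p(x)\mathbf p(x)^\top,\ \sum_{x\in\mathcal Y}\lambda(x)=k,\ \lambda(x)\in\mathbb Z_+\Big\}.\tag{ECD-Opt}$$
Let $\phi_R$ be the value of its continuous relaxation. The *efficiency* of a design with information matrix $S$ is $(\det S/e^\phi)^{1/p}$.

The local search and column generation algorithms of [22] both call the *pricing problem*
$$\max_{x\in\mathcal Y}\ \mathbf p(x)^\top G\,\mathbf p(x),\qquad G\succeq0.\tag{Sub}$$
By Theorem 1 of [22], a $1/\rho$-approximation for (Sub) gives efficiency at least $\frac{k-p+1}{k}\cdot\frac{p}{p+k(\rho-1)}$. For the unconstrained first-order model, Nesterov's algorithm [18] gives $\rho=\pi/2$, which is optimal for pricing unless P = NP [4]. For second-order models, Pillai et al. show that ratios above $1/2$ are NP-hard. They ask what ratio is possible for general $G$, with the aim of extending their design guarantee to these models.

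If $\mathcal Y$ is an explicit list, efficiency $1/e$ is attainable for every model and budget [19, 24]. Lower bounds in that setting, such as [5], can therefore only be constant factors. Bansal and Xu [2] obtain much larger gaps for the A- and E-criteria, with constraints on the selection of runs. Our constraints restrict each run separately.

### 1.1. Our results and contributions.

**Pricing without side constraints.** We first rule out every constant ratio in the question of [22].

**Theorem 1.** *Consider (Sub) for the full second-order model with $\mathcal Y=\{0,1\}^d$. For every constant $C>0$, it is NP-hard to approximate within $(\ln d)^{-C}$. For every $\epsilon\in(0,1)$, it has no polynomial-time $2^{-(\ln d)^{1-\epsilon}}$-approximation unless NP has quasi-polynomial-time algorithms. Both statements hold even if $G=S^{-1}$, where $S$ is the information matrix of an explicitly listed design.*

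Thus the hard matrices do arise in the local search of [22]. In statistical terms, the maximum prediction variance of a given design is inapproximable. Håstad and Venkatesh [10] proved a comparable bound for cubic forms on the cube. Those forms are not sums of squares, and adding a constant to make them so loses the gap.

**Design with one cardinality constraint.** Hard pricing does not imply hard design. In the setting of Theorem 1, constant efficiency is easy to attain (see Section 3). Our main result shows that a single constraint changes this.

In the *$\alpha$-gap problem*, we are given a model, a region $\mathcal Y$ and a number $t>0$. We must distinguish two cases:

- $e^{\phi/p}\ge kt$ for every $k\ge p$;
- $e^{\phi_R/p}<\alpha kt$ for every $k\ge p$.

Finding a design of efficiency $\alpha$, at any budget, solves this problem. So does estimating $e^{\phi_R/p}$ within a factor $\alpha$.

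**Theorem 2.** *There is a constant $c$ such that, under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm solves the $d^{-1/(\ln\ln d)^c}$-gap problem for partial second-order models with $\mathcal Y=\{x\in\{0,1\}^d:\sum_i x_i\le r\}$, where $r$ is part of the input.*

Partial second-order models with knapsack constraints are the third class of problems treated computationally in [22]. Under ETH, no polynomial-time method has a constant worst-case guarantee on that class, whether or not it uses pricing.

The closest earlier result is Manurangsi's lower bound for Densest $k$-Subgraph [16], and we use his counting argument. His theorem does not suffice here. One dense subgraph gives one informative experiment, whereas a large determinant requires informative experiments that cover the interactions evenly. We obtain even coverage by making the local distribution of solutions independent of the satisfying assignment. Feige and Kilian [9] used this zero-knowledge idea to pass from independent sets to colorings.

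**Design with groups of exclusive options.** Call an instance *$q$-grouped* if the factors are partitioned into groups of size at most $q$, the constraints allow at most one factor per group to be on, and every interaction joins two different groups. This is the usual coding of categorical factors with at most $q+1$ levels.

**Theorem 3.** *There are constants $c,C>0$ such that the following hold for $q$-grouped instances, for every sufficiently large fixed $q$.*

*(a) A randomized algorithm attains efficiency $c(\ln q)/q$ with high probability, in time polynomial in $d$ and $k$.*

*(b) Under the Unique Games Conjecture, the $C(\ln q)/q$-gap problem is NP-hard.*

*(c) Without that assumption, the $q^{-c}$-gap problem is NP-hard.*

A recent preprint [20] gives a proof of the Unique Games Conjecture. We keep the assumption explicit, and only part (b) uses it.

### 1.2. Organization.

Section 2 proves Theorem 1. Section 3 relates (ECD-Opt) to a covering problem. Sections 4 and 5 use that relation to prove Theorems 2 and 3.

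## 2. Hardness of the pricing problem.

A *projection game* consists of a bipartite multigraph with $m$ edges, label sets $\Sigma$ and $\Sigma'$ for its two sides, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to the label of $w$. The value $\mathrm{val}\ge1/m$ is the largest fraction of edges that a labeling satisfies.

We use two known results for games of total size $N$. For each $C$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le(\ln N)^{-C}$ [7]. For each $\epsilon\in(0,1)$, distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le2^{-(\ln N)^{1-\epsilon}}$ in polynomial time would put NP in quasi-polynomial time. The latter follows from the PCP theorem and parallel repetition [23].

We first express a game as a sum of squares. The quantity we encode is the collision value of Dinur and Steurer [7].

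**Lemma 1.** *From a projection game, one can construct in polynomial time a vector $Q=(Q_1,\dots,Q_J)$ of bilinear forms in binary variables, with rational coefficients in $[-1,1]$, such that $\max\|Q\|_2^2\le m\cdot\mathrm{val}$. Equality holds if $\mathrm{val}=1$.*

*Proof.* Discard isolated vertices, and duplicate labels so that $\Sigma=\mathbb F_2^h$. For each left vertex $u$, take variables $y_u,z_u\in\{-1,0,1\}^\Sigma$, with each entry written as a difference of two binary variables. Let $\hat y_u(a)=\mathbb E_{i\in\Sigma}\,y_{u,i}(-1)^{a\cdot i}$, define $\hat z_u$ likewise, and put
$$f_u(a)=\hat y_u(a)\hat z_u(a),\qquad g_w(b)=\frac1{\deg w}\sum_{e=(u,w)}\ \sum_{a:\,\pi_e(a)=b}f_u(a).$$
The vector $Q$ lists each form $g_w(b)$ exactly $\deg w$ times. Then
$$\|Q\|_2^2=\sum_{e=(u,w)}\sum_a f_u(a)\,g_w(\pi_e(a)).\tag{1}$$

By Cauchy–Schwarz and Parseval, $\sum_a|f_u(a)|\le1$, and hence $\sum_b|g_w(b)|\le1$. Label the vertices independently, giving $u$ the label $a$ with probability at least $|f_u(a)|$ and $w$ the label $b$ with probability at least $|g_w(b)|$. The expected number of satisfied edges is at least (1). This proves the inequality.

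If a labeling $\sigma$ satisfies every edge, take $y_{u,i}=z_{u,i}=(-1)^{\sigma(u)\cdot i}$. Then $f_u$ and $g_w$ are the indicators of the labels, and (1) equals $m$. ∎

Next, we realize any such sum of squares as a prediction variance.

**Lemma 2.** *Let $Q_1,\dots,Q_J$ be bilinear forms on $\{0,1\}^n\times\{0,1\}^n$ with rational coefficients in $[-1,1]$. One can construct in polynomial time a number $T$ and a design for a full second-order model, with $S\succ0$, such that*
$$\Big|\,\frac1T\max_x\sqrt{\mathbf p(x)^\top S^{-1}\mathbf p(x)}-\max\|Q\|_2\,\Big|\le\frac12 .$$

*Proof.* Set $B=6n^2J$, $R=6J$ and $T=BR^2$. Multiply all coefficients by $B$ and round them to integers. Then replace each variable by a sum of $R$ new binary factors. This gives forms $\tilde Q_j$ with integer coefficients $c_{jF}\in[-B,B]$. The norm of a bilinear map is convex in each argument, so the replacement multiplies its maximum by exactly $R^2$. Hence $\max\|\tilde Q\|_2/T$ is within $1/6$ of $\max\|Q\|_2$.

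For each $j$, add $2B$ disjoint pairs of new factors. Call $B$ of these pairs positive and the others negative, and define
$$h_j(x)=\tilde Q_j(x)+\sum_{F\text{ positive for }j}x^F-\sum_{F\text{ negative for }j}x^F .$$
Then $\|h-\tilde Q\|_2\le B\sqrt J\le T/6$ everywhere.

Call $F\in\mathcal M$ *inactive* if $x^F$ occurs in no $h_j$. The *base runs* are:

1. every inactive set;
2. for each $j$, every union of one positive and one negative pair of $j$;
3. for each pair $F$ occurring in $\tilde Q$, the union of $F$ with, for every $j$, some $|c_{jF}|$ pairs of $j$ whose sign is opposite to that of $c_{jF}$.

Every $h_j$ vanishes on every base run. Fix one positive pair $F_j$ for each $j$, so that $h_i(F_j)$ is $1$ if $i=j$ and $0$ otherwise. The design contains each $F_j$ once and each base run $K=16p^8$ times.

For a polynomial $f=\theta^\top\mathbf p$, we have
$$\theta^\top S\theta=\sum_j f(F_j)^2+K\sum_{x\text{ a base run}}f(x)^2 .$$
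Write $f=\sum_jf(F_j)h_j+f'$. Then $f'$ vanishes on every $F_j$ and agrees with $f$ on the base runs.

Suppose that $|f'|\le\eta$ on the base runs. By inclusion–exclusion, the coefficients of $f'$ on inactive sets and on the sets $F_j$ are at most $4\eta$ in absolute value. We bound the remaining coefficients in three stages. Each stage uses a base run in which only one coefficient has not yet been bounded. Runs of type 2 give $4p\eta$ for the negative pairs, and then $4p^2\eta$ for the positive pairs. Runs of type 3 give $4p^3\eta$ for the pairs in $\tilde Q$. Thus $|f'|\le4p^4\eta$ on the whole cube.

Taking $\eta=0$ shows that $S\succ0$. If $\theta^\top S\theta\le1$, we may take $\eta=K^{-1/2}$, which gives $|f(x)|\le\|h(x)\|_2+1$. Conversely, $f=\sum_ja_jh_j$ has $\theta^\top S\theta=\|a\|_2^2$. Therefore
$$\|h(x)\|_2\ \le\ \max_{\theta^\top S\theta\le1}\theta^\top\mathbf p(x)=\sqrt{\mathbf p(x)^\top S^{-1}\mathbf p(x)}\ \le\ \|h(x)\|_2+1 .$$
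Since $1\le T/6$, the three errors sum to at most $1/2$ after division by $T$. ∎

*Proof of Theorem 1.* Apply Lemmas 1 and 2 to a game of size $N$, obtaining $d\le N^{O(1)}$. If $\mathrm{val}=1$, the pricing optimum is at least $T^2m/4$. In general it is at most $\frac94T^2m\cdot\mathrm{val}$, because $m\cdot\mathrm{val}\ge1$. The gap of the game is thus preserved up to a factor $9$. Now use the two results on games, with $C+1$ and $\epsilon/2$ in place of $C$ and $\epsilon$. ∎

## 3. D-optimal design as a covering problem.

In this section, $\mathcal Y$ is closed under taking subsets and contains every $F\in\mathcal M$. For a random experiment $X\in\mathcal Y$ with law $\mu$, the *coverage* of $F$ is $\mu_F=\Pr[F\subseteq X]$. Define
$$\psi(\mu)=\Big(\prod_{F\in\mathcal M}\mu_F\Big)^{1/p},\qquad\psi=\max_\mu\psi(\mu).$$

**Lemma 3.** *For every $k\ge p$, we have $\ k\psi/(16e)\le e^{\phi/p}\le e^{\phi_R/p}\le k\psi$.*

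*Proof.* The matrix $\mathbb E\,\mathbf p(X)\mathbf p(X)^\top$ has diagonal entries $\mu_F$. Hadamard's inequality gives the last bound.

For the first bound, delete each element of $X$ independently with probability $1/2$. Call the result $X'\in\mathcal Y$, and let $M=\mathbb E\,\mathbf p(X')\mathbf p(X')^\top$. Order $\mathcal M$ by nondecreasing size. Then $\det M$ is the product over $F$ of $\min_f\mathbb E f(X')^2$, where $f$ ranges over $x^F$ plus a linear combination of earlier monomials.

No earlier set contains $F$. Hence, whenever $X\supseteq F$,
$$\mathbb E\Big[f(X')\prod_{i\in F}(2X'_i-1)\ \Big|\ X\Big]=2^{-|F|}\ge\frac14 .$$
It follows that $\mathbb Ef(X')^2\ge\mu_F/16$, so $(\det M)^{1/p}\ge\psi(\mu)/16$.

Finally, as in [19, 24], form a design from $k$ independent copies of $X'$. The Cauchy–Binet formula gives $\mathbb E\det S=\frac{k!}{(k-p)!}\det M\ge(k/e)^p\det M$. ∎

The lower bound can be made constructive.

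**Proposition 1.** *Suppose that $\max_{x\in\mathcal Y}\sum_Fw_Fx^F$ has a polynomial-time $\alpha$-approximation for weights $w_F\in[1/(p+1),1]$. Then a design of efficiency $\alpha/(64e^2)$ can be found in time polynomial in the input size and $k$.*

*Proof.* Start with the $p$ experiments $F\in\mathcal M$ and with counters $y_F=1$. Repeat $p$ times: find an $\alpha$-approximate maximizer $x$ of $\sum_Fx^F/y_F$, add it to the list, and add $\mathbf p(x)$ to $y$.

Let $g$ be the geometric mean of the counters. For an optimal $\mu$, the arithmetic–geometric mean inequality gives $\sum_F\mu_F/y_F\ge p\psi/g$. Since $\ln(1+u)\ge u/2$ on $[0,1]$, each step increases $\ln g$ by at least $\alpha\psi/(2g)$. It therefore increases $g$ by at least $\alpha\psi/2$. The uniform distribution $\mu'$ on the final $2p$ experiments has $\mu'_F\ge y_F/(2p)$, so $\psi(\mu')\ge\alpha\psi/4$.

The matrix $M$ in Lemma 3 is unchanged if the deletions are only 4-wise independent, and such a sample space of polynomial size can be constructed [1]. We obtain an explicit list of experiments that supports a design with $(\det S)^{1/p}\ge k\alpha\psi/(64e)$. Apply the $1/e$-approximation of Singh and Xie [24] to this list. ∎

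Without side constraints, the all-ones experiment gives $\alpha=1$.

## 4. Hardness of design with a cardinality constraint.

We use ETH in the form that 3SAT with $m$ clauses has no $2^{o(m)}$-time algorithm [11]. As in [16], we start from Dinur's PCP theorem [6] followed by degree reduction. For some constants $b,\Delta,\gamma>0$, it transforms a formula with $m$ clauses, in polynomial time, into a formula $\Phi$ with these properties:

- $\Phi$ has $O(m\ln^bm)$ clauses, each with three literals, not necessarily distinct.
- Each variable occurs in at least one and at most $\Delta$ clauses.
- If the original formula is satisfiable, so is $\Phi$. Otherwise, every assignment violates at least a $\gamma$ fraction of the clauses of $\Phi$.

By taking disjoint copies, we may assume that $\Phi$ has at least $m$ clauses. Throughout this section, $m$ is sufficiently large.

### 4.1. Hiding the satisfying assignment.

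We convert $\Phi$ into a system $\Psi$ of equations over $\mathbb F_2$. The construction uses additive sharing, in the spirit of [8, 12]. Each equation must involve few variables, while considerably larger sets of variables must reveal nothing about the assignment.

Let $s=147\Delta+15$. Replace each variable $\sigma_i$ by $s$ *shares*, with $\sigma_i=\sum_a\sigma_{i,a}$. The indicator that a literal of $\sigma_i$ is false is a sum $\sum_a\lambda_a$, where $\lambda_a=\sigma_{i,a}$, except that $1$ is added to $\lambda_1$ for a positive literal. A clause is satisfied exactly when the product of its three indicators vanishes, that is, when
$$\sum_{a,a',a''\in[s]}\lambda_a\lambda'_{a'}\lambda''_{a''}=0 .$$

Place these $s^3$ terms on the vertices of an $s\times s^2$ grid graph, using a separate grid for each clause. Introduce a variable for every grid edge. At each vertex, require the incident edge variables to sum to the term at that vertex. On a connected graph, such a system is solvable exactly when the terms sum to zero.

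The resulting system $\Psi$ has $n$ variables, where $m\le n=O(m\ln^bm)$. Each equation involves at most seven variables, and each variable occurs in $O(1)$ equations.

A partial assignment is *valid* if it violates no equation whose variables it assigns completely. The *zone* of $\sigma_i$ consists of its shares and all edge variables of the clauses containing it. A set $W$ of variables is *safe* if it meets each zone in at most $14$ variables.

**Lemma 4.** *(a) There is a constant $\beta>0$ such that, if $\Phi$ is unsatisfiable, every assignment violates at least $4\beta n$ equations of $\Psi$ with pairwise disjoint sets of variables.*

*(b) For each safe $W$, one can compute in time $2^{O(|W|)}n^{O(1)}$ a distribution $\pi_W$ on valid assignments to $W$, whose nonzero probabilities are at least $2^{-n}$. If $\Phi$ is satisfiable, there is a random solution of $\Psi$ whose marginal on every safe $W$ is $\pi_W$.*

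*Proof.* Each violated clause gives a violated equation in its grid. A greedy choice then proves (a), because the numbers of occurrences are bounded.

For (b), delete from each grid the at most $14$ edges whose variables lie in $W$. All intact rows and columns belong to one component, which we call large. Every vertex outside it lies in both a damaged row and a damaged column. The other components, which we call small, therefore contain at most $7\cdot7=49$ vertices in total.

Summing the equations over a component gives its *boundary equation*: the variables on the edges leaving the component sum to the terms inside it. Let $W'$ consist of the shares that lie in $W$ or occur in a term of a small component. Then $|W'|=O(|W|)$, and $W'$ contains at most $14+147\Delta<s$ shares of each variable.

Define $\pi_W$ as follows. Choose the shares in $W'$ independently and uniformly. Then choose the edge variables in $W$ uniformly, subject to the boundary equations of the small components, and restrict the result to $W$.

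These boundary equations are solvable, since changing one term in the large component makes the whole grid solvable. An equation of $\Psi$ with all its variables in $W$ is the boundary equation of a one-vertex component, so the outcome is valid. Every outcome has probability at least $2^{-n}$, and enumeration gives the running time.

Now let $\sigma$ satisfy $\Phi$. Choose all shares uniformly subject to having sums $\sigma_i$, and then choose a uniform solution in each grid. The shares in $W'$ are independent and uniform, because $W'$ omits a share of every variable.

Given all the shares, an assignment to the deleted edges extends to a solution exactly when all boundary equations hold. The equation of the large component follows from the others, since the terms of the grid sum to zero. A projection of the uniform distribution on an affine space is uniform on its image. Hence the marginal on $W$ is $\pi_W$. ∎

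### 4.2. Counting compatible partial assignments.

Set
$$\ell=\lceil n/(\ln n)^{b+1}\rceil,\qquad\delta=\ell/n,\qquad r=\binom n\ell .$$
Let $V$ be the set of valid assignments to exactly $\ell$ variables. We view them as sets of literals, where a literal is now a variable of $\Psi$ together with a value. Write $a\sim a'$ if $a\cup a'$ is a valid partial assignment.

The next proof is Manurangsi's argument [16], adapted to equations in seven variables.

**Lemma 5.** *There is a constant $c_2>0$ such that, if $\Phi$ is unsatisfiable, each $X\subseteq V$ with $|X|\le r$ contains at most $r^2e^{-c_2\delta^{14}n}$ ordered pairs $a\sim a'$.*

*Proof.* For a set $A$ of literals, let $N(A)$ count the members of $V$ contained in $A$. Suppose that no literal of $A$ contradicts a literal of $B$. We claim that, for a constant $c_1>0$,
$$N(A)N(B)\le r^2e^{-c_1\delta^7n}.\tag{2}$$

We may assume $|A|,|B|\ge\ell$. Each variable contributes at most $2$ to $|A|+|B|$. Applying the arithmetic–geometric mean inequality factor by factor gives
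$$\binom{|A|}\ell\binom{|B|}\ell\le r^2\Big(\frac{|A|+|B|}{2n}\Big)^{2\ell}\le r^2.\tag{3}$$
If at least $\beta n$ variables contribute less than $2$, then (2) follows from (3).

Otherwise, we show that $A$ or $B$ contains at least $\beta n$ disjoint sets, each of size at most seven, none of which is contained in a valid assignment. This is immediate if $A$ or $B$ contains both literals of at least $\beta n$ variables. If neither does, then $A$ has exactly one literal of all but at most $3\beta n$ variables. Extend these literals to a full assignment and apply Lemma 4(a). At least $\beta n$ of the disjoint violated equations avoid the exceptional variables, and they provide the required sets.

Say that the sets lie in $A$. A uniform $\ell$-subset of $A$ contains any given one with probability at least $((\ell-6)/2n)^7\ge(\delta/4)^7$. Sampling without replacement is negatively associated [13], so the subset contains none of them with probability at most $\exp(-\beta n(\delta/4)^7)$. Together with (3), this proves (2).

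Now suppose that $X$ contains $\alpha r^2$ ordered pairs $a\sim a'$. Count the tuples $(a_1,\dots,a_t,a'_1,\dots,a'_t)\in X^{2t}$ with $a_i\sim a'_j$ for all $i,j$. After padding $X$ to size $r$ with isolated elements, two applications of Jensen's inequality give at least $\alpha^{t^2}r^{2t}$ tuples.

For each tuple, the sets $A=\bigcup_ia_i$ and $B=\bigcup_ja'_j$ satisfy the hypothesis of (2). There are at most $16^n$ choices of $(A,B)$, so
$$\alpha^{t^2}\le16^ne^{-c_1\delta^7nt}.$$
Taking $t=\lceil4/(c_1\delta^7)\rceil$ gives $\alpha\le e^{-n/t^2}\le e^{-c_2\delta^{14}n}$. ∎

We will keep only pairs of assignments whose joint domain is safe. The next lemma shows that this costs much less than the gap in Lemma 5.

**Lemma 6.** *For a constant $C_1$, at least $\frac18r^2e^{-C_1\delta^{15}n}$ unordered pairs of distinct $\ell$-sets of variables have a safe union.*

*Proof.* Include each variable in a set $W$ independently with probability $4\delta$. A zone has constant size, so it meets $W$ in at least $15$ variables with probability $O(\delta^{15})$. By Harris's inequality for decreasing events, $W$ is safe with probability at least $e^{-C_1\delta^{15}n}$. A Chernoff bound gives $\Pr[|W|<2\ell]\le e^{-\delta n/2}$.

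Let $z_j$ be the probability that a uniform $j$-set is safe. This is nonincreasing in $j$, so
$$z_{2\ell}\ge e^{-C_1\delta^{15}n}-e^{-\delta n/2}\ge\tfrac12e^{-C_1\delta^{15}n}.$$
The union of two random distinct $\ell$-sets has size at most $2\ell$, and it is uniform given its size. The number of safe pairs is therefore at least $\binom r2z_{2\ell}$. ∎

### 4.3. The design instance.

*Proof of Theorem 2.* For each pair $\{U,U'\}$ counted in Lemma 6 and each assignment $\omega$ in the support of $\pi_{U\cup U'}$, join the elements $\omega|_U$ and $\omega|_{U'}$ of $V$. Give this edge the weight $\pi_{U\cup U'}(\omega)$. The edges are distinct, and their weights sum to $1$ for each pair $\{U,U'\}$.

Divide the weights into the $n+1$ classes $[2^{-j},2^{-j+1})$ with $0\le j\le n$. Keep a class $E$ of largest total weight, and let $\kappa$ be its lower endpoint. Then
$$\kappa|E|\ge\frac{r^2e^{-C_1\delta^{15}n}}{16(n+1)}.\tag{4}$$

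The factors of the instance are the $d$ elements of $V$ incident to $E$. The interactions are $E$, and the constraint is $\sum_ix_i\le r$. Since $|V|\le(2e/\delta)^\ell=2^{o(m)}$, the construction takes time $2^{o(m)}$. Also $d\le2|E|$, so $|E|\ge p/4$. Put
$$\kappa_0=\min\{1,r/d\},\qquad\psi_0=\big(\kappa_0^{\,d}\,\kappa^{|E|}\big)^{1/p}.$$

Suppose that $\Phi$ is satisfiable. Draw the random solution of Lemma 4(b), and switch on the factors that it extends. There is at most one such factor for each $\ell$-set of variables, so the experiment is feasible. The coverage of each interaction equals its weight, which is at least $\kappa$. A uniform set of $\min\{r,d\}$ factors gives each main effect coverage $\kappa_0$. Mixing these two distributions equally yields
$$\psi\ge\psi_0/2 .$$

Suppose instead that $\Phi$ is unsatisfiable, and take any distribution on $\mathcal Y$. The average coverage of the main effects is at most $\kappa_0$. By Lemma 5 and (4), the average coverage of the interactions is at most
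$$16(n+1)\,\kappa\,e^{C_1\delta^{15}n-c_2\delta^{14}n}\le\kappa\,e^{-c_2\delta^{14}n/2}.$$
Applying the arithmetic–geometric mean inequality to each of the two families gives
$$\psi\le\psi_0\,e^{-c_2\delta^{14}n/8}.$$

By Lemma 3, this is an instance of the $\alpha$-gap problem with $\ln(1/\alpha)=\Omega(n/(\ln n)^{14(b+1)})$. As the threshold, take any rational number between $\psi_0/(64e)$ and $\psi_0/(32e)$.

It remains to express the gap in terms of $d$. We have $d\le3^n$, and (4) gives $d^2\ge|E|\ge r\ge e^\ell$. Hence $\ln d/(\ln\ln d)^c=O(n/(\ln n)^c)$. For $c=14(b+1)+1$, this is $o(\ln(1/\alpha))$. A polynomial-time algorithm for the $d^{-1/(\ln\ln d)^c}$-gap problem would therefore decide 3SAT in time $2^{o(m)}$. ∎

## 5. The threshold for grouped factors.

Our reductions produce weighted interactions, whereas each monomial of a model counts once. We first remove the weights.

**Lemma 7.** *Let $q$ be sufficiently large, and let $d_0$ factors be partitioned into groups of size $q$. Let $w$ be a rational probability distribution on pairs of factors from different groups. One can construct in polynomial time a $q$-grouped instance with these properties.*

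*(a) If some random feasible experiment on the original factors gives coverage at least $\kappa$ to a set of pairs of $w$-measure at least $1-1/q$, then $\psi\ge\kappa/4$.*

*(b) If $\sum_Fw_Fx^F\le\zeta$ for every feasible $x$ on the original factors, then $\psi\le4\zeta$.*

*Proof.* Choose a prime $P$ between $d_0^2q^6$ and $2d_0^2q^6$. Make $P^2$ copies of each group, indexed by $\mathbb F_P^2$. For $F=\{i,j\}$, let $n_F=\lfloor Pw_F\rfloor$. Join copy $a$ of $i$ to copy $a'$ of $j$ when
$$a_1a'_1+a_2+a'_2\in\{1,\dots,n_F\}\pmod P .$$
This gives $n_FP^3$ interactions for $F$. We have $\sum_Fn_F\ge(1-q^{-6})P$, so interactions form at least a $1-1/q$ fraction of all monomials.

For (a), use the given experiment in all copies at once. Mix it equally with the experiment that chooses one factor from each group, independently and uniformly. Every monomial then has coverage at least $1/(2q^2)$. All but a $3/q$ fraction have coverage at least $\kappa/2$. Thus $\psi\ge(\kappa/2)(2q^2)^{-3/q}\ge\kappa/4$.

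For (b), the uniform experiment shows that $\zeta\ge q^{-2}$. Take a feasible experiment of the new instance, and let $\bar x_i$ be the fraction of copies of $i$ that are on. Choosing one copy of each group independently shows that $\sum_{\{i,j\}}w_{\{i,j\}}\bar x_i\bar x_j\le\zeta$.

Each residue above defines the incidence graph of points and nonvertical lines in $\mathbb F_P^2$. This graph is $P$-regular and has second singular value $\sqrt P$. By the expander mixing lemma, the experiment contains at most $P^3(\bar x_i\bar x_j+P^{-1/2})$ of its edges. The experiment therefore contains at most a fraction $(\zeta+q^{-3})/(1-q^{-6})\le2\zeta$ of the interactions.

If $2\zeta\le1$, this gives $\psi\le(2\zeta)^{1-1/q}\le2\zeta q^{2/q}\le4\zeta$. Otherwise the claim follows from $\psi\le1$. ∎

*Proof of Theorem 3(a).* Regard each group as a variable with at most $q+1$ values. Maximizing $\sum_Fw_Fx^F$ is then a constraint satisfaction problem of arity two. The weights in Proposition 1 can be simulated within a factor $2$ by repeating constraints. Kindler, Kolla and Trevisan [15] give a randomized polynomial-time $\Omega((\ln q)/q)$-approximation for this problem. Repeat it to make the failure probability small, and apply Proposition 1. ∎

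*Proof of Theorem 3(b).* We use the noise test of Khot, Kindler, Mossel and O'Donnell [14]. Beyond its usual analysis, we must show that almost every tested pair is individually well covered.

Let $\tau=1/\lceil\ln q\rceil$. For uniform $z\in\mathbb Z_q^R$, obtain $z'$ by keeping each coordinate with probability $\tau$ and otherwise resampling it, independently. Write $\mathrm{Stab}(g)=\mathbb E\,g(z)g(z')$. Let $\mathrm{Inf}_i^{\le D}(g)$ be the sum of $|\hat g(\chi)|^2$ over the characters $\chi$ that depend on at most $D$ coordinates, including $i$. We need two known results.

- Under the Unique Games Conjecture, for every $\eta>0$ there is $R\ge1/\eta$ for which the following is NP-hard [14]. Given a distribution on equations $\sigma(v)=\sigma(u)+c$ over $\mathbb Z_R$, with $u\ne v$, distinguish value at least $1-\eta$ from value at most $\eta$.
- For every $\epsilon>0$ there are $\xi,D>0$, independent of $R$, with this property [17, 14]. If $g:\mathbb Z_q^R\to[0,1]$ has mean $1/q$ and all $\mathrm{Inf}_i^{\le D}(g)\le\xi$, then $\mathrm{Stab}(g)\le\Lambda+\epsilon$. Here $\Lambda$ is the probability that two standard normals with correlation $\tau$ both exceed their upper $1/q$-quantile.

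Gaussian hypercontractivity gives $\Lambda\le q^{-2/(1+\tau)}\le e^2/q^2$. We take $\epsilon=1/(2q^2)$ and then choose $\eta$ sufficiently small.

The factors are triples $(j,v,z)$, where $j\in\{1,2\}$, $v$ is a variable and $z\in\mathbb Z_q^R$. The groups are $\{(j,v,z+a\mathbf 1):a\in\mathbb Z_q\}$. Index coordinates by $\mathbb Z_R$, and let $z^c$ be the shift with $z^c_i=z_{i-c}$.

To sample a pair from $w$, draw $u$ from its marginal distribution. Draw two equations $(u,v,c)$ and $(u,v',c')$ independently given $u$, and draw $(z,z')$ as above. Output $\{(1,v,z^c),(2,v',z'^{\,c'})\}$.

Suppose that $\sigma$ has value at least $1-\eta$. Choose $h\in\mathbb Z_R$ and $a\in\mathbb Z_q$ uniformly, and switch on $(j,v,z)$ when $z_{\sigma(v)+h}=a$. Exactly one factor per group is on. If $\sigma$ satisfies both sampled equations, the coverage of the sampled pair is
$$\frac{|\{i:z_i=z'_i\}|}{qR}.$$
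This is at least $\kappa=\tau/(2q)$ outside a set of $w$-measure at most $2\eta+e^{-\tau R/8}\le1/q$.

Suppose instead that the value is at most $\eta$. To bound $\sum_Fw_Fx^F$, we may assume that $x$ switches on exactly one factor per group. Define
$$f_{j,v}(z)=x_{(j,v,z)},\qquad g_{j,u}(z)=\mathbb E_{v,c\mid u}\,f_{j,v}(z^c).$$
Each $g_{j,u}$ has mean $1/q$.

Fix $j$. Suppose that, with probability at least $\epsilon$ over $u$, some coordinate $i_u$ has $\mathrm{Inf}^{\le D}_{i_u}(g_{j,u})>\xi$. Influences are convex and at most $1$. Hence, for each such $u$, at least a $\xi/2$ fraction of the equations $(u,v,c)$ have $\mathrm{Inf}^{\le D}_{i_u+c}(f_{j,v})\ge\xi/2$.

Each $f_{j,v}$ has at most $2D/\xi$ coordinates with influence this large. Label every $v$ independently and uniformly from these coordinates, together with $i_v$ if it is defined. If there are no candidates, use any label. The expected value is at least $(\epsilon\xi/2)(2D/\xi+1)^{-2}>\eta$, a contradiction.

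It follows that $\mathbb E_u\mathrm{Stab}(g_{j,u})\le e^2/q^2+2\epsilon\le9/q^2$ for both $j$. The noise operator is positive semidefinite, so Cauchy–Schwarz gives
$$\sum_Fw_Fx^F=\mathbb E\,g_{1,u}(z)g_{2,u}(z')\le9/q^2 .$$

By Lemma 7, we have $\psi\ge\tau/(8q)$ in the first case and $\psi\le36/q^2$ in the second. Lemma 3 turns this into a gap of $O((\ln q)/q)$. ∎

*Proof of Theorem 3(c).* It is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves a constant fraction of the edges monochromatic [21]. Consider the projection game in which one player properly colors a random edge, and the other must give the same color to a random endpoint. Repeat it $t=\lfloor\log_6q\rfloor$ times in parallel. In the second case, the value becomes $2^{-\Omega(t)}$ [23].

Create one group for each question and one factor for each answer, padding the groups to size $q$. To sample from $w$, draw the two questions and a uniform answer of the first player. Pair that answer with the answer it requires from the second player.

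If the graph is 3-colorable, fix a proper coloring and permute its colors independently at random in each of the $t$ coordinates. Every pair in the support of $w$ then has coverage $6^{-t}$. In the second case, a feasible experiment is a partial strategy, so $\sum_Fw_Fx^F\le6^{-t}2^{-\Omega(t)}$. Lemmas 7 and 3 give a gap of $q^{-\Omega(1)}$. ∎

## 6. Conclusion.

Unless P = NP, the first-order guarantee of [22] cannot be extended to second-order models through a constant-factor pricing algorithm. For partial models with one cardinality constraint, ETH rules out constant efficiency by any polynomial-time method. For grouped factors, Theorem 3 gives matching bounds of order $(\ln q)/q$, with the lower bound resting on Unique Games hardness.

Theorem 2 needs both a partial model and a small ratio $r/d$. For the full model, symmetry and concavity show that a uniform $r$-set maximizes $\psi$. If $r/d$ is bounded below, the same distribution is optimal within a constant factor for every model.

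The bounds in Theorems 1 and 2 are not known to be tight. For a cardinality constraint, one can combine Proposition 1 with the Densest $k$-Subgraph algorithm of [3], handling linear terms by sorting and splitting the interaction weights into $O(\ln p)$ classes. This gives efficiency $\Omega(d^{-1/4-\epsilon})$ for every fixed $\epsilon>0$. We leave open whether some fixed power of $d$ must be lost, either for this design problem or for unconstrained pricing.
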